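# The Gradient Flow of the Trace Quotient Can Take Superpolynomial Time from a Random Start

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the time that the Riemannian gradient flow needs to maximize the trace quotient $\operatorname{tr}(PA)/\operatorname{tr}(PB)$ on the Graßmann manifold. Every local maximum of this function is known to be global. We show that this gives no polynomial time guarantee. In every large dimension $m$, we construct an instance, of a suitable rank, in which the norms of both matrices and the condition number of $B$ are at most $m$, and the eigenvalue gap at the optimum is at least one. Started from a uniformly random subspace, with high probability, the flow stays at least one below the maximum up to time $\exp(m^\varepsilon)$, for an absolute $\varepsilon>0$. The result concerns the exact continuous-time flow and matrices with real entries. No such delay occurs if $A$ and $B$ commute.**

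## I. INTRODUCTION

Many methods of dimensionality reduction select a subspace by maximizing the *trace quotient*

$$f\colon Gr(k,m)\to\mathbb R,\qquad f(P):=\frac{\operatorname{tr}(PA)}{\operatorname{tr}(PB)}.\tag{1}$$

Here $A\succeq0$ and $B\succ0$ are symmetric, and $Gr(k,m)$ is the set of orthogonal projectors of rank $k$ on $\mathbb R^m$. The Iterative Trace Ratio (ITR) scheme [2] alternates between setting $\eta=f(P)$ and computing the dominant eigenspace of $A-\eta B$. If $I\preceq B\preceq mI$, each step reduces the error in $f$ by a factor of at most $1-1/m$, *cf.* [3], [4].

Shen, Diepold and Hüper [1] proved that every local maximum of $f$ is global. They also showed that one step of a quadratically convergent eigensolver per update of $\eta$ preserves local quadratic convergence. These results suggest that the coupling between $\eta$ and $P$ is harmless. We test this globally on the gradient flow of $f$. Up to a change of time, this is the double bracket flow of $A-\eta B$, *cf.* [5], with $\eta$ updated continuously.

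For $B=I$, global convergence rates of gradient methods are known [6], [7]. Capel et al. [8] study the trace quotient with noise, and prove rapid mixing of Langevin dynamics under nondegeneracy assumptions. On the negative side, Du et al. [9] showed that randomly initialized gradient descent can need exponential time to pass a chain of saddle points, see also [10]. Their function is assembled from splines, and they ask which structured problems avoid the effect. To our knowledge, no superpolynomial lower bound was known for the trace quotient.

We prove that the flow can need time $\exp(m^\varepsilon)$ from a uniformly random start, on instances that ITR solves in polynomially many steps. Thus the absence of spurious maxima in [1] cannot be strengthened to a polynomial time guarantee for the flow. Our rank $k$ grows as a power of $m$. Our matrices come from a fixed point theorem, and we do not bound their bit length. We make no claim about discrete algorithms.

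The chain of saddle points with growing waiting times is the idea of [9]. The difficulty here is that only two matrices can be chosen. We make the scalar $\eta$ act as a deadbeat controller. Between two waits, the deviation from a slow trajectory leaves a small signal in $\eta$. One column of the subspace records and amplifies this signal, and then perturbs $\eta$ so that the deviation cancels to first order. We also use levels that cross a band of constant levels, as in the Demkov–Osherov model [11], and the standard Riccati decoupling of linear systems [12].

Section II states the result and collects tools. Section III constructs the matrices. Section IV analyzes the controller, and Section V proves the lower bound.

## II. MATHEMATICAL PRELIMINARIES

With the Frobenius metric, the gradient flow of (1) is

$$\dot P=\frac{[P,[P,A-f(P)B]]}{\operatorname{tr}(PB)}.\tag{2}$$

Let $f^*:=\max f$.

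*Theorem 1:* There is an $\varepsilon>0$ such that, for every sufficiently large $m$, there are $k<m$ and real symmetric matrices with $0\preceq A\preceq mI$ and $I\preceq B\preceq mI$ which have the following properties.

1. The $k$-th and $(k+1)$-st largest eigenvalues of $A-f^*B$ differ by at least $1$.
2. If $P(0)$ is uniformly distributed, then with probability at least $1-m^{-\varepsilon}$ the solution of (2) satisfies $f(P(t))\le f^*-1$ for all $0\le t\le\exp(m^\varepsilon)$.

Let $X$ have full column rank, and put $X^+:=(X^\top X)^{-1}X^\top$ and $P=XX^+$. If $\dot X=S(t)X$ with $S$ symmetric, then

$$\dot P=[P,[P,S]],\qquad \tfrac12\tfrac{\mathrm d}{\mathrm dt}\log\det X^\top X=\operatorname{tr}(PS).\tag{3}$$

*Remark:* Let $A$ and $B$ be diagonal, with the bounds of Theorem 1. Take $S=A-f(P)B$ and $X(0)$ orthonormal. Then $\det X^\top X=1$, while the $k\times k$ minor of $X$ that belongs to an optimal coordinate subspace grows at least like $\exp(k\int(f^*-f))$. The negative logarithm of its initial modulus has mean $O(k\log m)$. As $\operatorname{tr}(PB)\le m^2$, the flow (2) has expected error $O(m^2\log m/t)$. So the matrices in Theorem 1 cannot commute.

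Until the last proof, we work with symmetric $A,B$ and

$$f(P)=\frac{a_0+\operatorname{tr}(PA)}{b},\quad b=10+\operatorname{tr}(PB),\quad S(\eta)=A-\eta B,\quad \dot P=[P,[P,S(f(P))]].\tag{4}$$

For any continuous function $\eta$ and any solution of $\dot X=S(\eta)X$, consider the linear system

$$\dot Y=SY+\sigma[B,A]X,\qquad b\sigma=\operatorname{tr}(X^+Y).\tag{5}$$

We identify $Y$ with $Y+X\Omega$ whenever $\operatorname{tr}\Omega=0$. One solution is $Y^0:=BX+(10/k)X$, with $\sigma=1$.

*Lemma 1:* Suppose that $\eta=f(P)$. Then $Y\mapsto Y-\sigma BX$ maps the solutions of (5) onto those of the variational equation of (4), with kernel $\mathbb RY^0$. The velocity $\dot P$ is the image of $Y^1:=AX+(a_0/k)X$, for which $\sigma=\eta$.

*Proof:* The matrix $\Xi=Y-\sigma BX$ satisfies $\dot\Xi=S\Xi-\dot\sigma BX$ and $10\sigma=\operatorname{tr}(X^+\Xi)$. Let $P'$ be the tangent vector represented by $\Xi$. Differentiating the second relation gives $b\dot\sigma=\operatorname{tr}(P'S)$, that is, $\dot\sigma=\mathrm Df(P)P'$. This is the variational equation. Every initial $P'$ occurs, and $P'=0$ forces $Y\in\mathbb RY^0$. The claim on $Y^1$ follows by substitution. ■

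We fix absolute constants $1\ll K_0\ll K$, and let the integer $n$ tend to infinity. The following conventions are used throughout.

- $L$ denotes any bound $\exp(n^{O(1)})$ whose exponent does not depend on $D$. The dimension will satisfy $m\le e^n$, so powers of $m$ are absorbed in $L$.
- $D$ is a power of $n$, so large that each $L$ which occurs is at most $e^{D/n^4}$.
- $G$ denotes any bound $e^{O(D)}$ whose implied constant is independent of $K_0$ and $K$.
- We put $\delta:=e^{-K_0D}$ and $\gamma:=e^{-3KD}$. A quantity is *negligible* if it is at most $e^{-KD/O(1)}$. This property survives multiplication by fixed powers of $G/\delta$.

*Lemma 2:* Let $M\le n^{O(1)}$ and $L_0\le\exp(n^{O(1)})$. There are $H\le n^{O(1)}$ and $\Delta\ge1/L$, with $H\Delta<1/(2M^2)$, such that the following holds. Let at most $M^2$ functions $J_\alpha$ on $[0,\infty)$ satisfy

$$|e^{\kappa_\alpha h}J_\alpha(h)-g_\alpha|\le L_0e^{-h},\qquad L_0^{-1}\le|g_\alpha|\le L_0,$$

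where the $\kappa_\alpha\in[-3K/2,6K]$ are $M^{-3}$-separated. Put $F_\alpha(\nu)=\int_0^\infty e^{\nu h}J_\alpha(h)\,\mathrm dh$, and let $\nu_0\in[-3K,-3K+1]$. Then the columns $(F_\alpha(\nu_0+q\Delta))_{0\le q\le H}$ form a matrix with least singular value at least $1/L$.

*Proof:* With $x_\alpha=(\kappa_\alpha-\nu_0)^{-1}$, we have

$$F_\alpha^{(N)}(\nu_0)/N!=x_\alpha^{N+1}\Big(g_\alpha+O\big(L_0(1+\tfrac1{9K})^{-N}\big)\Big).$$

If there are $d$ functions, take $N=H-d+1,\dots,H$. After scaling the columns, we obtain a perturbed Vandermonde matrix in the $x_\alpha$. The inverse of the Vandermonde matrix is bounded by $\exp(n^{O(1)})$, independently of $H$. Choose $H$ so that the perturbation is small against this bound. Then choose $\Delta$ so that finite differences approximate the derivatives sufficiently well. ■

## III. CONSTRUCTION OF THE MATRICES

### A. Levels and schedule

Put $r:=100Kn(2n+10)^2$ and $M:=2r+2n$. We call the coordinates of $\mathbb R^m$ *levels*. The *energy* $E_i$ of a level is its diagonal entry in $S(\eta)$.

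| Levels | Number | Energy |
|---|---|---|
| memory $i$ | $M$ | $i/M+i^2/(2M^3)$ |
| probe $l$ | $M^2$ | $\mu_l=-K-l/M^2$ |
| sensor $(l,q)$, $0\le q\le H$ | $(H+1)M^2$ | $\nu_{lq}=-3K+l/M^2+q\Delta$ |
| upper reservoir | $k_0$ | $3K$ |
| receiver | $1$ | $2K$ |
| lower reservoir | the rest | $-K$ |
| source $a$ | $1+r+2n$ | $\theta_a-\eta$ |

All levels other than the sources are *static*. The nonzero differences of memory energies are distinct and $1/(2M^3)$-separated, since $2M^2(i'-i)+i'^2-i^2$ determines $i\neq i'$. The numbers $H$ and $\Delta$ come from Lemma 2, with an $L_0$ that depends only on the schedule below.

The sources are one *starter*, $r$ *loaders*, $n$ *triggers* and $n$ *actuators*. With the static levels listed first,

$$A=\begin{bmatrix}A_0&\Gamma\\ \Gamma^\top&\operatorname{diag}(\theta)\end{bmatrix},\qquad B=\begin{bmatrix}\delta C&0\\0&I\end{bmatrix}.$$

Here $A_0$ is diagonal. The symmetric matrix $C$ has the entry $1$ for two distinct memory levels, and for a probe $l$ and a sensor $(l,q)$. Its other entries vanish. The matrix $\Gamma$, with columns $\Gamma_a$, is still to be chosen. It vanishes on the starter, the receiver and the reservoirs.

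Let $k=k_0+1+r+2n$. Each of the $k$ columns of $X$ will be close to one level, its *seat*, except while it moves. Levels that are not seats are *empty*. The initial seats are the sources and the upper reservoir. They change at the following *events*.

- At time $0$, the starter column moves to the receiver.
- At time $D$, the $i$-th loader column moves to memory level $i$, for every $i\le r$.
- Round $j=1,\dots,n$ has three events. At $t_j-D$, the $j$-th group of $r/n$ loader columns moves, each from its level $i$ to $r+i$. At $t_j$, trigger $j$ moves to level $2r+2j-1$. At $t_j+D$, actuator $j$ moves to level $2r+2j$.

The values of $f$ at the successive coordinate projectors are called *plateaus*. Choose $a_0$ so that the first plateau is $0$. A move raises the plateau by the gain in energy, evaluated at the old plateau, divided by the new value of $b$.

We can therefore choose the $\theta_a$ successively. The starter raises the plateau by $r+10K$, and the $i$-th loader has $\theta=5K+i$. Each trigger raises the plateau by $10K$. The $\theta$ of actuator $j$ is the midpoint of the jump caused by trigger $j$.

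Just before it moves, trigger $j$ has energy $-\Theta_j$, with $99K\le\Theta_j\le10K(2n+10)$. The preceding group raises the plateau by at least $40K(2n+10)$, because $E_{r+i}-E_i>0.45$. So the earlier energy of this trigger is at least $3\Theta_j$.

For a source $a$ other than the starter, let its *crossing time* $\chi_a$ be the time of its move minus $D$. Its energy is at least $5K$ on all plateaus before $\chi_a$, and at most $-5K$ on all later ones. The $\theta_a$ are $1$-separated.

Let $\Lambda$ be a fixed power of $n$ that is large against a fixed high power of $M$, of the plateaus and of the $|\theta_a|$. Set

$$T=\Lambda^2D,\quad T_j=(3/2)^jT,\quad k_0=\Lambda^6T^2,$$

$$\tau_1=T,\quad t_j=\tau_j+T_j+4D,\quad \tau_{j+1}=t_j+4D+T_{j+1}.$$

We allow any dimension with $k^3\le m\le n^{O(1)}$.

### B. A family of candidate trajectories

Let $\mathcal E$ be the set of continuous functions $\eta$ on $\mathbb R$ with the following property. Suppose that an event nearest to $t$ occurs at time $t_e$, between plateaus $\eta^-<\eta^+$. Then $\eta(t)$ is within $e^{-D/10}$ of a number $\eta_*(t)$ such that

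$$\eta^-\le\eta_*(t)\le\eta^+,\qquad |\eta_*(t)-\eta^\pm|\le\Lambda e^{-\kappa|t-t_e|}\ \text{ if }\pm(t-t_e)\ge0.\tag{6}$$

Here $\kappa=50K$ for the move of a trigger, and $\kappa=1/2$ otherwise. The set $\mathcal E$ is nonempty, convex, and closed under locally uniform convergence.

*Lemma 3:* Let $\eta\in\mathcal E$, and let $\Gamma$ be complex with $\|\Gamma\|\le\gamma$. A substitution $x=Q(t)\hat x$ turns $\dot x=S(\eta)x$ into $\dot{\hat x}=(\hat E+\hat\Gamma)\hat x$. Here $\hat E$ is diagonal, and $\hat\Gamma$ has only static rows and source columns. The values $Q_0,\hat E^0$ for $\Gamma=0$ have the block structure of $C$, and

$$\begin{gathered}Q=Q_0+O(L\gamma),\qquad Q_0=I+\delta\Psi+O(L\delta^2),\\ \hat E=\hat E^0+O(L\gamma^2),\qquad \hat E^0=E+O(L\delta^2),\qquad \hat\Gamma_a=Q_0^{-1}\Gamma_a+O(L\gamma^2|\Gamma_a|).\end{gathered}$$

The entry $\Psi_{ii'}$ vanishes if $C_{ii'}=0$. Otherwise it is the bounded solution of $\dot\Psi_{ii'}=(E_i-E_{i'})\Psi_{ii'}-\eta$.

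Let $\hat x$ have static part $y$ and source part $\rho e_a$, and put $w=|y|+|\Gamma_a\rho|$. Then $Q^{-1}[B,A]Q\hat x$ has source part $O(L\gamma w)$ and static part

$$Ny-Q_0^{-1}(I-\delta C)\Gamma_a\rho+O(L\gamma^2w),\qquad N:=\delta Q_0^{-1}[C,A_0]Q_0.\tag{7}$$

All these objects are continuous in $\eta$ and holomorphic in $\Gamma$.

*Proof:* Uncoupled levels are left unchanged. The equation $\dot\psi=\lambda(t)\psi+g$ has a solution operator of norm at most $L$ on bounded functions in two cases. If $\lambda$ is constant and $|\lambda|\ge1/L$, integrate from $-\infty$ or $+\infty$. If $\lambda=E_a-E_i$ for a source $a$ and a static level $i$, integrate from $\chi_a$. Both kernels decay exponentially.

Put $S_0=A_0-\eta\delta C$ and $S_1=\operatorname{diag}(\theta)-\eta I$. By contraction,

$$\dot Z=S_1Z-ZS_0+\Gamma^\top-Z\Gamma Z$$

has a solution $Z=O(L\gamma)$. Subtracting $Z$ times the static part from the source part makes the system triangular, with diagonal blocks $S_0+\Gamma Z$ and $S_1-Z\Gamma$.

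Each block $F$ is a small perturbation of a diagonal matrix with constant gaps of at least $1/L$. Solve $\dot V=FV-V\operatorname{diag}(FV)$ by contraction, with $V-I$ off-diagonal. Each column of $V-I$ is at most $L$ times the corresponding column of the perturbation. For source $a$ this is $O(L\gamma|\Gamma_a|)$. The estimates follow by multiplying out. ■

For a coupled source $a$, put $\rho_a(t)=\exp\int_{\chi_a}^t\hat E_a$. Define the column $x_a=Q\hat x_a$ by the source part $\rho_ae_a$ and the static entries

$$\hat x_{ia}(t)=\int_{-\infty}^t\exp\Big(\int_s^t\hat E_i\Big)\hat\Gamma_{ia}(s)\rho_a(s)\,\mathrm ds.$$

Let the *amplitude* $y_{ia}(t)$ be the same integral taken over $\mathbb R$. Then

$$\hat x_{ia}=O(L|\Gamma_a|\rho_a)\ \ (t\le\chi_a),\qquad \hat x_{ia}=y_{ia}+O(L|\Gamma_a|\rho_a)\ \ (t\ge\chi_a).\tag{8}$$

The starter column is the solution that equals $e_{\rm starter}+e_{\rm receiver}$ at time $0$. The remaining columns lie along the upper reservoir levels.

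We prescribe the amplitudes as follows. Each actuator has its own real parameters $p_{lq}$, with $|p_{lq}|\le\delta^{-4}$.

- At time $\chi_a+D$, the amplitude of the destination of $a$ equals $\rho_a$.
- For a loader, the amplitudes of its two destinations agree at the time of its second move.
- For an actuator, each probe amplitude equals $\rho_a$ at time $\chi_a+D$. At time $\chi_a$, the amplitude of sensor $(l,q)$ is $p_{lq}$ times that of probe $l$.
- All other amplitudes vanish.

Let $\epsilon_a$ be the amplitude of the first destination at time $\chi_a$.

*Lemma 4:* There is a real $\Gamma$, continuous in $(\eta,p)$, which realizes these amplitudes and has $|\Gamma_a|\le e^{-3.5KD}$. The memory part of $\Gamma_a$ is $O(L\epsilon_a)$. For a trigger, all entries of $\Gamma_a$ except that of the destination are $O(L\delta\epsilon_a)$. The resulting projector satisfies $f(P(\cdot))\in\mathcal E$, with a uniform Lipschitz constant.

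*Proof:* The vector $y_a(\chi_a)$ equals $W_a\Gamma_a+O(L\delta|\Gamma_a|)$, where $W_a$ is diagonal with entries in $[1/L,L]$. Different blocks of $C$ interact only through a term $O(L\gamma^2|\Gamma_a|)$. The prescribed value of $y_a(\chi_a)$ is $O(G\delta^{-4}e^{-4KD})$.

The map

$$\Gamma_a\mapsto\Gamma_a+W_a^{-1}\big(\text{prescribed value}-y_a(\chi_a)\big)$$

is holomorphic, and it sends the ball of radius $\gamma$ into the ball of radius $\gamma/10$. By Cauchy's estimate it is a contraction on the ball of radius $\gamma/2$. Its fixed point is real and continuous in $(\eta,p)$, and the bounds follow block by block.

By (8), the normalized columns are within $O(L\delta)$ of unit vectors with disjoint supports. In particular, the sensor components are negligible. At an event, the ratio of the new to the old amplitude passes through $1$. Its logarithmic rate is at least $0.4$, and at least $98K$ for a trigger. The probes of an actuator lie between its old and new energies, at distance at least $K$ from both.

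Up to $O(Le^{-0.4D})$, the value $f(P(t))$ is thus a linear fractional function of the squared components of the columns that move at the nearest event. Every combination of old, intermediate and new seats gives a value in $[\eta^-,\eta^+]$. This proves (6). The Lipschitz bound follows from (3). ■

## IV. ANALYSIS OF ONE ROUND

### A. Slow and fast coordinates

The *window* of round $j$ is $[t_j-4D,t_j+4D]$. On the rest of $[\tau_j,\tau_{j+1}]$, we describe a solution of (5) by coordinates $(c,Z)$:

$$Y_a=\frac ck\,x_a+|x_a|\sum_{i\ \rm empty}Z_{ia}Qe_i.$$

By Lemma 3, up to a matrix of norm $o(1)$, they satisfy $\dot c=0$ and $\dot Z_{ia}=(E_i-E_{\text{seat of }a})Z_{ia}$.

The *slow* part $u$ consists of $c$ and of those $Z_{ia}$ for which both levels are memory levels. Its rates lie in $[-2,2]$. The remaining *fast* part $v$ has rates at most $-K+1$. Hence the cone $|v|<|u|$ is forward invariant, and a solution decays at rate $K-3$ while it stays outside this cone.

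At $\tau_j$, the solution $Y^0$ has $c=b+o(1)$ and $Z=o(1)$. Let $V^-$ be the space of solutions spanned at $\tau_j$ by $Y^0$ and the slow $Z$-directions. At the start of the window, $V^-$ is a graph over $u$ of slope at most $1$. For $Y\in V^-$ we write $|Y|:=|u|$ at that time.

Every solution splits as $Y^-+Y'$, where $Y^-\in V^-$ and $Y'$ has $u=0$ at the start of the window. The cone property gives

$$|Y'(t_j-4D)|=O\big(e^{-(K-3)T_j}|Y(\tau_j)|\big).\tag{9}$$

Let $V^+$ be the space of solutions with $u(\tau_{j+1})=0$. At the end of the window it is a graph $u=\mathcal Nv$, with $\|\mathcal N\|\le1$. Subtract from $Y$ the multiple of $Y^0$ that annihilates the $c$-entry of $u-\mathcal Nv$, and call the remaining entries $\pi(Y)$. Thus $\pi(Y)=0$ exactly if $Y\in V^++\mathbb RY^0$.

Finally, put

$$V_0:=\{Y\in V^-\mid\sigma(t_j-n)=\sigma(t_j+n)=0\}.$$

We want to choose $p$ so that $\pi$ vanishes on $V_0$.

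### B. Reduction

Shift time so that $t_j=0$. Denote the trigger and actuator columns of this round by $\mathrm T$ and $\mathrm A$. A column is *old* if it is seated in the memory at time $-4D$. We rescale each old column so that $|x_a(0)|=1$, and reset its $\epsilon_a$ to $1$. The old columns, $\mathrm T$ and $\mathrm A$ are *active*.

Write $Y=(c/k)X+QR$, with $c$ frozen at its value at $-4D$. We retain the memory rows of the active columns of $R$, and the probe and sensor rows of column $\mathrm A$. Memory rows are measured in *units* of $\epsilon_a$. The rows of probe $l$ and its sensors are measured in units of $y_{l\mathrm A}(t)$.

*Lemma 5:* For $Y\in V^-$, up to negligible multiples of $|Y|$, the function $\sigma$ and the coordinates at $4D$ are given by the retained rows of

$$\dot R_a=\hat E^0R_a+\sigma\big(N\hat x_a-Q_0^{-1}(I-\delta C)\Gamma_a\rho_a\big),\qquad b\sigma=c+\sum_{a\ \rm active}x_a^+QR_a.\tag{10}$$

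Here $x_a^+$ is a row of $X^+$, only the static part of $\hat x_a$ is used, and $R_{\mathrm T},R_{\mathrm A}$ start from zero. For $t\le D/2$ we have $|\sigma|\le G|Y|$. For $t\ge D/2$, in the above units, the forcing is $O(\delta G|\sigma|)$, while the free evolution and the map to $\sigma$ are bounded by $G$.

*Proof:* Put $\Sigma=|Y|+\sup|\sigma|$. Let $w_a=G$ for an old column. For a column seated on a source, let $w_a=|\Gamma_a|\rho_a$ before $\chi_a$, and $w_a=|\Gamma_a|e^{3(t-\chi_a)}$ afterwards. The other columns are unforced. By (8) and Lemma 3, the forcing in the source rows is $O(L\gamma w_a\Sigma)$.

Suppose that source $a'$ lies above the seat of $a$ at time $-4D$. We add a constant multiple of $x_{a'}$ to $Y_a$, so that $R_{a'a}$ vanishes at $\min(\chi_{a'},4D)$, and integrate this row from there. The other source rows are integrated from $-4D$. In both cases, the homogeneous solution divided by $w_a$ grows by at most $L$ in the direction of integration.

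Apart from the free evolution of fast initial values, the source rows are therefore $O(L\gamma w_a\Sigma)$. Their effect on the static rows is $O(L\gamma^2w_a\Sigma)$, as is that of the error terms in Lemma 3. These errors are negligible multiples of $\Sigma|x_a|$, and of $\Sigma\epsilon_a$ for active columns. For column $\mathrm A$, this uses $\gamma|\Gamma_{\mathrm A}|\le e^{-6KD}$ and $\epsilon_{\mathrm A}\ge e^{-5KD}/G$. They are also negligible in the probe units on $[0,D]$.

The fast initial values have decayed to negligible size by time $-3D$. In columns $\mathrm T$ and $\mathrm A$ they are negligible against $\epsilon_a$ as well, since $\rho_a(-4D)\le\epsilon_a^2$. Before $-3D$ they hardly enter $\sigma$, because the two levels of a fast pair lie in different blocks of $Q_0$. The discarded static rows have negligible forcing. This gives (10), with negligible multiples of $\Sigma$ as errors.

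We now bound $\Sigma$. The forcing of the old columns is $O(\delta G|\sigma|)$. Column $\mathrm T$ contributes negligibly to $\sigma$ before $-D/2$. After that time its forcing is $O(\delta G|\sigma|)$ in units. Column $\mathrm A$ contributes negligibly before $D/2$, since there

$$w_{\mathrm A}/|x_{\mathrm A}|\le Ge^{-3.5KD+2.5KD}.$$

Solving successively up to $-D/2$ and up to $D/2$ gives $|\sigma|\le G|Y|$, up to a negligible multiple of $\Sigma$.

At $D/2$, all retained rows are $O(G\delta^{-4}|Y|)$ in units, up to the same error. After $D/2$, the terms containing $\rho_a$ or a sensor amplitude are negligible in units, and $N=O(L\delta)$. This proves the last assertion. It also gives $\Sigma\le\delta^{-5}|Y|$, so all errors are negligible multiples of $|Y|$. ■

### C. Measurement

*Lemma 6:* There are linear functionals $\mathcal M_{lq}$ on $V^-$, continuous in $(\eta,p)$, with the following properties.

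1. At time $D/2$, in units, the row of probe $l$ equals $\phi_l(Y)+O(G|Y|)$, where $\phi_l:=\sum_qp_{lq}\mathcal M_{lq}$. All other retained rows are $O(G|Y|)$.
2. For every $l$ and every $Y\in V_0$, we have $\max_q|\mathcal M_{lq}(Y)|\ge\delta^2|Y|/G$.

*Proof:* *Step 1: the response of a probe.* Write $\rho=\rho_{\mathrm A}$ and $\mu=\mu_l$. Up to a negligible error, the block of $\Gamma_{\mathrm A}$ that belongs to probe $l$ is

$$y_{l\mathrm A}(0)\Big(\Gamma^{\circ}+\sum_qp_{lq}\Gamma^{(q)}\Big).$$

Here $\Gamma^\circ$ produces unit amplitude at time $0$ on the probe only, and $\Gamma^{(q)}$ on sensor $q$ only. Both are $O(L)$.

For given $\sigma$, the first equation of (10) is linear in this block. Let $\mathcal M_{lq}$ be the response of the probe row at $D/2$ to $y_{l\mathrm A}(0)\Gamma^{(q)}$, in units. It is an integral of $\sigma$ against a kernel of size $O(Le^{-(K-2)|t|})$. The response to $\Gamma^\circ$ is $O(G|Y|)$. The sensor rows are $O(G|Y|)$ at $D/2$, since the sensor energies lie at least $K$ below the probe energy. The memory rows are bounded by Lemmas 4 and 5. This proves the first assertion.

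Put $\nu=\nu_{lq}$ and $\omega(t)=\int_0^\infty e^{\nu h}\rho(t-h)\,\mathrm dh$. Let $\beta\in[1/L,L]$ be the sensor entry of $\Gamma^{(q)}$, and let $\beta'$ be its probe entry. To first order in $\delta$, the probe amplitude vanishes if

$$\int e^{-\mu t}(\beta'-\delta\beta\Psi)\rho\,\mathrm dt=0,\qquad \Psi(t)=\int_0^\infty e^{(\nu-\mu)h}\eta(t+h)\,\mathrm dh.$$

To the same order, the forcing of the probe row is

$$\sigma\big[\delta\beta\big((\nu-\mu)\omega+\rho+\Psi\rho\big)-\beta'\rho\big].$$

Since $\dot\omega=\nu\omega+\rho$, we obtain

$$\mathcal M_{lq}=\delta\beta\big(F_\sigma(\nu)-\bar\sigma F_1(\nu)\big)+O(L\delta^2\|\sigma\|)+\text{negligible}\cdot|Y|.\tag{11}$$

Here $\sigma$ is truncated to $|t|\le D/2$, and $\|\sigma\|:=\sup e^{-5|t|}|\sigma(t)|$. The number $\bar\sigma$ is the mean of $\sigma$ with weight $e^{-\mu t}\rho$. Further, $F_\sigma(\nu)=\int_0^\infty e^{\nu h}J_\sigma(h)\,\mathrm dh$, where

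$$J_\sigma(h)=\int\Big[e^{-\mu t}(\eta(t)-\eta^+)(\rho\sigma)(t-h)+\sigma(t)\,\partial_t\big(e^{-\mu t}\rho(t-h)\big)\Big]\mathrm dt.\tag{12}$$

The numbers $\eta^\pm$ are the plateaus around the move of the trigger. Subtracting the constant $\eta^+$ in (12) does not change $F_\sigma-\bar\sigma F_1$.

*Step 2: the signal.* For each memory level $i$ that is empty at $-D/2$, put $v_i=\exp(\int_0^t\hat E_i)Qe_i$. Expand the memory part of each old column of $QR$ in the old columns of $X$ and the $v_i$.

For $\alpha=(i,a)$, let $\xi_\alpha$ be the coefficient of $v_i$ in column $a$ at time $0$. Let $\lambda_\alpha$ be $E_i$ minus the energy of the seat of $a$ at that time. Let $c_0$ be $c$ plus the sum of the diagonal coefficients. The free evolution has an inverse bounded by $G$, and the forcing is $O(\delta G|Y|)$. Hence

$$|Y|\le G(|c_0|+|\xi|).\tag{13}$$

In column $\mathrm T$, let the destination row at time $0$ be $c_1$ times the destination amplitude $y$. By Lemma 4, the other rows are $O(\delta G|Y|)$ in units. They enter $\sigma$ with a further factor $\delta G$.

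On $|t|\le D/2$, all these coefficients vary by $O(\delta G\sup|\sigma|)$, where the supremum is over this interval. With $\zeta=y^2/(y^2+\rho_{\mathrm T}^2)$, we get

$$b\sigma=c_0+c_1\zeta+\sum_\alpha\xi_\alpha x_a^+v_i+O\big(\delta G(|c_1|+\sup|\sigma|)+\delta^2G|Y|\big).\tag{14}$$

For distinct memory levels with energy difference $\lambda$, Lemma 3 gives

$$\langle Qe_i,Qe_{i'}\rangle=\delta o_\lambda+O(L\delta^2),\qquad o_\lambda(t)=\int_0^\infty e^{-|\lambda|h}\big(\eta(t+h)-\eta(t-h)\big)\mathrm dh.$$

For a column that moved at $-D$, the ratio $z_a(t)$ of its former to its present amplitude is at most $e^{-D/5}$ on our interval. Also $z_a(0)\ge e^{-2D}$. Inverting the Gram matrix of the normalized columns to first order gives

$$x_a^+v_i=s_\alpha\big(h_\alpha(t)+O(Le^{-D/5+4|t|})\big).$$

There are three cases, with $\lambda=\lambda_\alpha$.

- If $a$ left level $i$ at $-D$, then $s_\alpha=z_a(0)$ and $h_\alpha=e^{2\lambda t}$, with $\lambda<0$.
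- If $i$ is the destination of the trigger, then $s_\alpha=\delta$ and $h_\alpha=e^{\lambda t}o_\lambda(1-\zeta)$, with $\lambda>0$.
- Otherwise, $s_\alpha=\delta$ and $h_\alpha=e^{\lambda t}o_\lambda$.

Let $Y\in V_0$, and put $\mathcal S=\max|s_\alpha\xi_\alpha|$. Evaluating (14) at $\pm n$ bounds $|c_0|+|c_1|$ by $L\mathcal S$ plus a multiple of the error term. Together with (13), this yields

$$|Y|\le G\mathcal S/\delta,\tag{15}$$

and shows that the error term in (14) is $O(\delta G\mathcal S)$.

*Step 3: independence of the signals.* Replace $\eta$ by the function $\eta_*$ from (6), continued by $\eta^\pm$ outside $|t|\le D/2$. Replace $\rho$ by $\rho_*=\exp\int_0^t(\theta_{\mathrm A}-\eta_*)$. Continue $\zeta$ by $0$ and $1$, and replace $b$ by its earlier plateau value minus $\zeta$.

Since $|\lambda_\alpha|\ge1/M$, these replacements change $\sigma$, in the norm $\|\cdot\|$, and the bracket in (11) by $O(Le^{-D/(4M)}\mathcal S)$. Absorb $c_0+c_1\zeta$ into a term for which $|s_\alpha\xi_\alpha|=\mathcal S$. Then $\sigma$ becomes $\sum s_\alpha\xi_\alpha\sigma_\alpha$, where

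$$\sigma_\alpha(t)=\text{const}^\pm+g_\alpha^\pm e^{2\lambda_\alpha t}+O(Le^{-40K|t|})\qquad(\pm t\ge0).$$

All coefficients are $O(L)$. If $\lambda_\alpha>0$, then $g_\alpha^+=0$ and $g_\alpha^-\ge1/L$. If $\lambda_\alpha<0$, then $g_\alpha^+\ge1/L$. Indeed, the two tails of $o_\lambda$ have the positive coefficients

$$\int e^{-|\lambda|t}(\eta_*-\eta^-)\,\mathrm dt,\qquad \int e^{|\lambda|t}(\eta^+-\eta_*)\,\mathrm dt.$$

We have $\rho_*(t)=\rho_-e^{5Kt}+O(Le^{30Kt})$ on $\mathbb R$, with $\rho_-\in[1/L,L]$, and the same expansion holds after differentiation. Insert this in (12). For $\lambda=\lambda_\alpha>0$, the second term of (12) is a multiple of $e^{-5Kh}$ up to $O(Le^{-20Kh})$. The first term then gives

$$J_{\sigma_\alpha}=\text{const}\cdot e^{-5Kh}+g_\alpha^-\rho_-e^{-(5K+2\lambda)h}\int e^{(5K+2\lambda-\mu)t}(\eta_*-\eta^+)\,\mathrm dt+O(Le^{-20Kh}).$$

For $\lambda<0$, the right tail of $\sigma_\alpha$ in the second term dominates:

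$$J_{\sigma_\alpha}=-2\lambda g_\alpha^+e^{(2\lambda-\mu)h}\int e^{(2\lambda-\mu)t}\rho_*\,\mathrm dt+O(Le^{-4Kh}).$$

For the constant function $1$,

$$J_1=\rho_-e^{-5Kh}\int e^{(5K-\mu)t}(\eta_*-\eta^+)\,\mathrm dt+O(Le^{-20Kh}).$$

Each of these integrands has one sign, and each integral has modulus in $[1/L,L]$.

After subtracting multiples of $J_1$, the hypotheses of Lemma 2 hold. The exponents are $5K$, the numbers $5K+2\lambda_\alpha$ with $\lambda_\alpha>0$, and the numbers $\mu-2\lambda_\alpha$ with $\lambda_\alpha<0$. The bounds on the idealized functions depend only on the schedule, so $L_0$ could be fixed before the sensors were chosen.

Lemma 2 and (11) give $\max_q|\mathcal M_{lq}|\ge\delta\mathcal S/L$, because $M=O(n^3)$ makes the replacement errors smaller than this. Now use (15). ■

### D. Control

*Lemma 7:* On $V^-$ we have $\pi=\pi^0+\mathcal C\phi$, where $\|\pi^0\|\le G$ and the matrix $\mathcal C$ has a right inverse of norm at most $G/\delta$. Both $\pi^0$ and $\mathcal C$ are continuous in $(\eta,p)$.

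*Proof:* Start (10) at $D/2$, with $c=0$, one unit in the row of probe $l$, and all other rows zero. Let the $l$-th column of $\mathcal C$ be the resulting value of $\pi$. The bound on $\pi^0:=\pi-\mathcal C\phi$ follows by superposition from Lemmas 5 and 6.

For this solution, Lemma 5 gives

$$b\sigma=y_{l\mathrm A}^2/|x_{\mathrm A}|^2+O(\delta G).$$

At $4D$, its fast coordinates are negligible and $c=O(\delta G)$. The solution $Y^0$ has $Z=O(L\delta)$ there. So $\pi$ agrees with the slow $Z$-coordinates up to $O(\delta^2G)$.

Let $\alpha$ now run through the $d\le M^2$ slow pairs at the end of the window, with rates $\lambda_\alpha$. Expand the memory rows as in Step 2, using the final seats. We have $N_{ii'}=\delta(E_{i'}-E_i)+O(L\delta^2)$. Former levels enter only through ratios $z_a\le e^{-D/5}$. Integrating (10), with $s=t-D$, gives

$$\mathcal C_{\alpha l}=-\delta\lambda_\alpha e^{3\lambda_\alpha D}\Big(\int_{-D/2}^{3D}e^{-\lambda_\alpha s}e^{2\mu_ls}\,W(s)\,\mathrm ds+O(Le^{-D/5})\Big),$$

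where $W=\rho_{\mathrm A}(D)^2/(b|x_{\mathrm A}|^2)$. This weight is positive, is at least $1/L$ on $[0,1]$, and satisfies $e^{2\mu_ls}W\le Le^{-K|s|}$.

Take the first $d$ probes. By Andréief's identity, the determinant of the matrix of integrals is

$$\int_{s_1<\dots<s_d}\det(e^{-\lambda_\alpha s_i})\det(e^{2\mu_ls_i})\prod_iW(s_i)\,\mathrm ds.$$

The Harish-Chandra–Itzykson–Zuber formula [13] implies, for increasing real sequences $x$ and $y$,

$$\det(e^{x_iy_{i'}})\ge e^{-d\max|x_iy_{i'}|}\prod_{i<i'}(x_{i'}-x_i)(y_{i'}-y_i)\Big/\prod_{i<d}i!\,.$$

Thus the integrand has constant sign. Restricting to $1/(2d)$-separated points of $[0,1]$ bounds the modulus of the determinant below by $1/L$. The entries are at most $L$, so the inverse is at most $L$. The claim follows. ■

*Theorem 2:* There is a $\Gamma$ with $\|\Gamma\|\le\gamma$ such that (4) has a solution $P(t)$, $t\in\mathbb R$, of the form constructed in Lemma 4. Along it, $V_0\subset V^++\mathbb RY^0$ in every round.

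*Proof:* Given $(\eta,p)$, put $\eta'=f(P(\cdot))\in\mathcal E$. In each round, regard $\mathcal M_l=(\mathcal M_{lq})_q$ as a map on $V_0$. Using Moore–Penrose inverses, put

$$p_l'=-(\mathcal C^+\pi^0)_l\,\mathcal M_l^+.$$

Lemmas 6 and 7 give $|p'|\le G\delta^{-3}\le\delta^{-4}$.

Let $\vartheta$ be the second singular value of $Y\mapsto(\sigma(-n),\sigma(n))$ on $V^-$. Where $\vartheta>0$, the space $V_0$ and the vector $p'$ are continuous in $(\eta,p)$. Multiply $p'$ by $\min(1,\vartheta/\delta)$. We obtain a continuous self-map of a closed convex set, with relatively compact image. By the Schauder–Tychonoff theorem, it has a fixed point.

At the fixed point $\eta=f(P)$, so $P$ solves (4). Its variational equation has coefficients bounded by $\Lambda$. By Lemma 1, solutions of (5) therefore grow by at most $e^T$ across a window.

By (9), the $V^-$-part of $Y^1$ has $\sigma(\pm n)=\eta^\pm+o(1)$, while $Y^0$ has $\sigma=1$. Both have norm at most $L$. Hence $\vartheta\ge1/L$, and the cutoff is inactive. So $\phi=-\mathcal C^+\pi^0$ on $V_0$, and $\pi=0$ there. ■

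## V. ATTRACTION TO THE SLOW TRAJECTORY

Fix the matrices and the trajectory $P(t)$ of Theorem 2. Put $r_j=e^{-K_0T_j}$.

*Lemma 8:* Let $j\le n$. A solution of (4) that starts within $r_j$ of $P(\tau_j)$ comes within $r_{j+1}$ of $P(\tau_{j+1})$, at a time that differs from $\tau_{j+1}-\tau_j$ by at most $1$.

*Proof:* Outside the window, the linearized flow grows at rate at most $3$. Between any two times in $[\tau_j,\tau_{j+1}]$ it is thus bounded by $e^{O(T_j)}$. The implied constants in this proof are independent of $K_0$ and $K$.

Let $Y$ represent a unit tangent vector at $P(\tau_j)$, with $\sigma(\tau_j)=0$. Since $\vartheta\ge1/L$, there are $s,s'$ of size $e^{O(T_j)}$ such that the $V^-$-part of $Y-sY^1-s'Y^0$ lies in $V_0$. By Theorem 2, this part is a multiple of $Y^0$ plus an element of $V^+$. The latter decays at rate $K-3$ after the window. The other part is bounded by (9).

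By Lemma 1, the image of the tangent vector at $\tau_{j+1}$ is therefore

$$s\dot P(\tau_{j+1})+O\big(e^{-KT_j+O(T_j)}\big).$$

The second derivatives of the vector field are at most $e^T$. Duhamel's formula bounds the nonlinear remainder, for an initial deviation of size at most $r_j$, by $e^{O(T_j)}r_j^2$.

The solution thus arrives within

$$e^{O(T_j)}\big(e^{-KT_j}r_j+r_j^2\big)\le\tfrac12r_j^{3/2}=\tfrac12r_{j+1}$$

of a point $P(\tau_{j+1}+s'')$, where $|s''|\le e^{O(T_j)}r_j$. Flowing for the time $-s''$ at most doubles this distance. ■

The reflection of the starter coordinate commutes with $A$ and $B$. It preserves both $f$ and the flow.

*Lemma 9:* With probability $1-O(1/k)$, the solution $\tilde P$ of (4) from a uniformly random start has one of two properties. Either $f(\tilde P)\le1$ for all time, or, up to this reflection, $\tilde P$ comes within $r_1$ of $P(\tau_1)$.

*Proof:* Let $\mathcal J$ consist of the coupled sources, the upper reservoir and the receiver. Write the subspace as a graph over $\mathbb R^{\mathcal J}$. Write the starter row of the graph matrix as $\pm e^u(e_{\rm receiver}+w)^\top$, with $w_{\rm receiver}=0$. Let $\mathcal Z$ collect the other rows.

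Initially, all entries of the graph matrix are standard Cauchy variables. With probability $1-O(1/m)$, they are at most $m^3$ in modulus, and $u(0)\ge-\log m$.

Let $P_0$ maximize $f$ among the subspaces that contain the starter level. These subspaces form an invariant set, so $P_0$ is a critical point. We have $f(P_0)=O(L\gamma)$. The point $P_0$ corresponds to $w=0$, $e^{-u}=0$ and some $\mathcal Z_0=O(L\gamma)$. Nearby, the projector is a Lipschitz function of $(\mathcal Z,w,e^{-u})$.

Put $\mathcal D=|\mathcal Z-\mathcal Z_0|+|w|$ and $\Theta_0=2K-\theta_{\rm starter}$. Suppose that $\eta=f(\tilde P)\le1$ and $\mathcal D\le e^n$. Then the levels of $\mathcal J$ lie at least $K$ above the rows of $\mathcal Z$. Within $\mathcal J$, the receiver is the lowest by at least $K$, and it is uncoupled. The Riccati equation of the graph gives

$$\dot{\mathcal D}\le-2\mathcal D+L\gamma|\eta-f(P_0)|,\qquad \dot u=-\Theta_0-\eta+O(L\gamma).$$

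Since $P_0$ is critical, $|\eta-f(P_0)|\le L\min\{1,(\mathcal D+e^{-u})^2\}$. Hence

$$\dot{\mathcal D}\le-\mathcal D+\min(1,e^{-2u}).\tag{16}$$

In particular, $\mathcal D$ stays below $e^n$.

Next we show that $u$ becomes large. Let $\ell(t)$ be the trace of $\tilde P$ on the lower reservoir. At most $2k$ levels lie outside this reservoir, and $m\ge k^3$. By Markov's inequality, $\ell(0)\ge k-1$ with probability at least $1-2/k$.

We always have $|\eta|\le Kk_0$. With $\|\cdot\|_*$ the nuclear norm, (3) gives

$$|\dot\ell|\le2k\|A\|+2|\eta|\,\|B\|_*\le\Lambda^2k_0.$$

So $\ell\ge k_0/2$ up to the time $t_0=1/(4\Lambda^2)$. Since $a_0=-3Kk_0+O(\Lambda)$, the numerator of $f$ is at most $-k_0$ during this time, and $\eta\le-k_0/\Lambda$. Therefore $u(t_0)\ge\Lambda^3U/5$, where $U:=T^2$.

While $u\ge U$, the subspace is within $Le^{-U}$ of containing the starter level, and so $\eta\le1$. If $u$ never returns to $U$, the first alternative holds. Otherwise the return takes time at least $3U$, because $\dot u\ge-\Lambda$. By (16), $\mathcal D\le2e^{-2U}$ at the return.

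The trajectory $P$ has $u=U$ at a time $-t'$, with $D<t'\le U/(\Theta_0-1)$. It has $u\ge U$ and bounded $\mathcal D$ at all earlier times, so (16) gives $\mathcal D\le e^{-2U}$ there. Up to the reflection, the two trajectories thus pass within $Le^{-2U}$ of each other.

On $[-t',-D]$, the trajectory $P$ is exponentially close to the initial coordinate projector. In that region, distances grow at rate at most $\Theta_0+2$, hence by a factor of at most $e^{1.1U}$. On $[-D,\tau_1]$ they grow by at most $e^{O(\Lambda T)}$. The final distance is less than $r_1$. ■

*Proof of Theorem 1:* Given $m$, take the largest $n$ with $k^3\le m$. Then $m\le n^{O(1)}$.

The function $f$ increases along the flow. Each of the plateaus before round $n$ is at least $10K$ below the last plateau. By Lemmas 8 and 9, with probability $1-O(1/k)$, the solution of (4) therefore satisfies $f\le f^*-1$ up to time $(3/2)^{n-1}$.

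At $\eta=f^*$, all source energies are below $-4K$. The $k$ highest levels are the upper reservoir, the receiver and the top $r+2n$ memory levels. By Weyl's inequality, the gap of $S(f^*)$ is at least $1/M-O(L\delta)\ge1/(2M)$.

It remains to remove the offsets in (4). Put

$$B'=kB+10I,\qquad A'=kA+a_0I+\Lambda^2k\,B'.$$

Then $I\preceq B'\preceq mI$ and $0\preceq A'\preceq mI$. The trace quotient (1) of $(A',B')$ is $f+\Lambda^2k$, and its gap at the optimum is at least $k/(2M)\ge1$. Its gradient flow (2) is the flow (4) slowed down by the factor $b\ge9$. Since $k\ge n\ge m^{1/O(1)}$, both assertions follow for a sufficiently small $\varepsilon$. ■

The proof leaves open whether a similar bound holds for fixed $k$, for gradient ascent with a fixed step size, or for rational matrices of polynomial bit length.

## REFERENCES

[1] H. Shen, K. Diepold, and K. Hüper, "A geometric revisit to the trace quotient problem," in *Proceedings of the 19th International Symposium on Mathematical Theory of Networks and Systems (MTNS 2010)*, 2010.

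[2] H. Wang, S. Yan, D. Xu, X. Tang, and T. Huang, "Trace ratio vs. ratio trace for dimensionality reduction," in *Proceedings of CVPR*, 2007.

[3] L. Zhang, L. Liao, and M. Ng, "Fast algorithms for the generalized Foley-Sammon discriminant analysis," *SIAM Journal on Matrix Analysis and Applications*, vol. 31, no. 4, pp. 1584–1605, 2010.

[4] G. Ferrandi, M. E. Hochstenbach, and M. R. Oliveira, "A subspace method for large-scale trace ratio problems," arXiv:2402.02920, 2024.

[5] U. Helmke and J. B. Moore, *Optimization and Dynamical Systems*, Springer-Verlag, London, 1994.

[6] Z. Xu and P. Li, "A comprehensively tight analysis of gradient descent for PCA," in *Advances in Neural Information Processing Systems*, 2021.

[7] F. Alimisis and B. Vandereycken, "Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent," arXiv:2209.03480, 2022.

[8] Á. Capel, M. Castrillón López, S. Iblisdir, A. Lucia, P. Páez Velasco, and D. Pérez García, "Rapid mixing for Gibbs measures in Riemannian manifolds," arXiv:2606.13453, 2026.

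[9] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," arXiv:1705.10412, 2017.

[10] S. Zuo, "Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$," arXiv:2008.07513, 2020.

[11] Yu. N. Demkov and V. I. Osherov, "Stationary and nonstationary problems in quantum mechanics that can be solved by means of contour integration," *Soviet Physics JETP*, vol. 26, pp. 916–921, 1968.

[12] W. A. Coppel, *Dichotomies in Stability Theory*, Lecture Notes in Mathematics 629, Springer-Verlag, 1978.

[13] C. Itzykson and J.-B. Zuber, "The planar approximation. II," *Journal of Mathematical Physics*, vol. 21, pp. 411–421, 1980.
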